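# Online Optimization over Riemannian Manifolds without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compact Riemannian manifold carries no nonconstant geodesically convex function, so Riemannian online convex optimization does not cover losses defined on a whole sphere or Grassmannian. In offline optimization, convexity is replaced there by benign nonconvexity: approximate second-order critical points are approximate global minimizers. We determine what this property is worth against an oblivious adversary. When the averages of the losses over time windows are benign, we give an intrinsic algorithm with regret $\mathcal O\big(T\sqrt{\log\log(nT)/\log T}\big)$ against the best fixed point, on every complete $n$-dimensional manifold and with no curvature assumption. We then prove that this slow rate is essentially optimal. On a sphere of dimension $\mathcal O(\log^3T)$, every randomized algorithm that makes polynomially many derivative queries to past losses has worst-case regret $\Omega(T/\sqrt{\log T})$. Thus an accuracy that costs $\mathcal O(\varepsilon^{-2})$ steps offline costs $\exp(\tilde\Theta(\varepsilon^{-2}))$ rounds online. One-point bandit feedback gives the same leading term. Finally, we show that isometry-invariant convex classes of benign losses on compact homogeneous manifolds are finite-dimensional and admit $\mathcal O(n\sqrt T)$ regret.

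**Keywords:** Online optimization, Riemannian manifolds, Benign nonconvexity, Strict saddles, Oracle complexity

## 1. Introduction

Many online learning tasks, such as principal component analysis (PCA) and the estimation of rotations, require decisions that lie on a compact manifold. We study the problem

$$\min_{x_t\in\mathcal M} f_t(x_t),\qquad t=1,\dots,T, \tag{1}$$

where $\mathcal M$ is a complete Riemannian manifold and every point of $\mathcal M$ is feasible. The losses are fixed in advance, and the learner must choose $x_t$ before it gains access to $f_t$. Its performance is measured by

$$\mathsf{Reg}(T)=\sum_{t=1}^T f_t(x_t)-\inf_{x\in\mathcal M}\sum_{t=1}^T f_t(x).$$

Wang et al. (2023) developed a regret theory for geodesically convex (g-convex) losses under full information and bandit feedback. In positive curvature their results require a feasible set of small diameter. They explain why one cannot take the whole manifold instead: g-convex functions on a compact manifold are constant (Yau, 1974). Yet their experiments show sublinear regret for online PCA on an entire Grassmannian, where their theorems do not apply.

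Offline optimization suggests an explanation. The PCA objective is *benign*, meaning that its second-order critical points are global minimizers, and local methods optimize such functions efficiently (Ge et al., 2015; Sun et al., 2015). Averages of PCA losses are again PCA losses, just as averages of g-convex losses are g-convex. This raises two questions. Can benign nonconvexity replace g-convexity in problem (1)? If so, at what rate?

**Contribution** We answer both questions.

- We propose a Riemannian cascaded trust-region algorithm (R-CTR). If the window averages of the losses are benign, its expected regret is $\mathcal O\big(T\sqrt{\log\log(nT)/\log T}\big)$. The bound involves no curvature, diameter or injectivity radius (Theorem 6).
- We prove a lower bound $\Omega(T/\sqrt{\log T})$ for every randomized algorithm that makes polynomially many local queries to past losses. It holds on a sphere of polylogarithmic dimension and matches the dependence of the upper bound on the landscape parameters (Theorem 8). In particular, no such algorithm has regret $\mathrm{poly}(n)\,T^{1-c}$ for any $c>0$.
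- We obtain the same leading term with one function value per round (Theorem 9).
- We explain why PCA is easier. On a compact homogeneous manifold, an isometry-invariant convex class of benign losses has dimension at most $n(n+3)/2$ modulo constants, and it admits regret $\mathcal O(n\sqrt T)$ (Theorem 10).

**Related Work** The theory of Wang et al. (2023) has been extended to projection-free and decentralized algorithms (Hu et al., 2023; Sahinoglu and Shahrampour, 2025), still under g-convexity. For online PCA, optimal regret is obtained by lifting to a convex set of matrices (Nie et al., 2016); see Blanchard et al. (2026) for bandit feedback. Garber (2019) asked whether nonconvex gradient ascent suffices. Two recent preprints show that it fails with a deterministic constant step size and succeeds with a random one (arXiv:2612.14446; arXiv:2612.21107). These results are specific to quadratic losses.

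For general nonconvex losses, exponential weights give regret $\tilde{\mathcal O}(\sqrt{nT})$ at a cost exponential in $n$ (Krichene et al., 2015). Following the perturbed leader requires global minimization of the cumulative loss plus a random linear function (Agarwal et al., 2019; Suggala and Netrapalli, 2020), and this sum need not be benign. Hazan et al. (2017) give efficient algorithms that keep the iterates nearly critical for averages of recent losses, which does not bound $\mathsf{Reg}(T)$. Ghai et al. (2022) bound the regret for certain reparametrizations of convex losses. The closest hardness result is that of Hazan and Koren (2016), who separate optimization from online learning for finite expert classes with a black-box oracle. Our separation holds for smooth problems that local search solves offline.

Our algorithm borrows its nested time blocks from the swap-regret reductions of Dagan et al. (2024) and Peng and Rubinstein (2024). Those reductions average their levels, whereas we compose them, as in online boosting (Beygelzimer et al., 2015). Our lower bound builds on the randomly hidden chains of Carmon et al. (2020). Its new ingredient is a tree of hidden subspaces that expire over time while all window averages remain benign. Table 1 summarizes the comparison.

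| Losses | Access | Regret in $T$ | Source |
|---|---|---|---|
| G-convex, restricted domain | Gradients | $\mathcal O(\sqrt T)$ | Wang et al. (2023) |
| PCA | Full matrix | $\mathcal O(\sqrt T)$ | Nie et al. (2016) |
| Lipschitz | Exponential in $n$ | $\tilde{\mathcal O}(\sqrt T)$ | Krichene et al. (2015) |
| Benign | Derivatives, or one value per round | $\mathcal O(T\sqrt{\log\log T/\log T})$ | Theorems 6, 9 |
| Benign | Polynomially many local queries | $\Omega(T/\sqrt{\log T})$ | Theorem 8 |
| Benign, invariant convex class | Polynomially many local queries | $\mathcal O(\sqrt T)$ | Theorem 10 |

Table 1: Regret bounds with and without convexity. The lower bound uses dimension $\mathcal O(\log^3T)$.

## 2. Preliminaries

This section fixes notation and defines our classes of losses and algorithms. See Boumal (2023) for background.

**Riemannian manifolds** Throughout, $\mathcal M$ is complete, connected and $n$-dimensional. The quadratic model of $f$ at $x$ is

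$$P_{f,x}(v)=\langle\nabla f(x),v\rangle+\tfrac12\nabla^2f(x)(v,v),\qquad v\in T_x\mathcal M .$$

Suppose that the third covariant derivative satisfies $\|\nabla^3f\|\le\rho$. Let $y=\exp_x(v)$, and identify $T_y\mathcal M$ with $T_x\mathcal M$ by parallel transport along this geodesic. Integration along the geodesic gives

$$\begin{aligned}
\|\nabla^2f(y)-\nabla^2f(x)\|&\le\rho\|v\|,\\
\|\nabla f(y)-\nabla f(x)-\nabla^2f(x)v\|&\le\rho\|v\|^2/2,\\
|f(y)-f(x)-P_{f,x}(v)|&\le\rho\|v\|^3/6 .
\end{aligned}\tag{2}$$

**Function Classes** Fix $\rho>0$. For $s>0$, a point $x$ is *$s$-critical* for $f$ if

$$\|\nabla f(x)\|\le\rho s^2\quad\text{and}\quad\nabla^2f(x)\succeq-\rho s\,\mathrm{Id}.$$

This is the usual notion of approximate second-order criticality (Nesterov and Polyak, 2006).

**Definition 1** *A function $f$ is $(D,\sigma)$-benign if, for every $s>0$, every $s$-critical point $x$ satisfies*

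$$f(x)-\inf f\le\sigma+\rho D^2s .$$

The parameter $D$ is a length. The main case is $\sigma=0$; a positive $\sigma$ permits shallow spurious minima.

**Example 1** On the Grassmannian of $k$-planes, let $f(X)=\operatorname{tr}A-\operatorname{tr}(X^\top AX)$ with $A\succeq0$ and $\operatorname{tr}A\le1$. These losses form a convex class with values in $[0,1]$ and a common bound $\rho\ge1$ on third derivatives.

Let $\theta_i$ be the principal angles between $X$ and a minimizer $Y$. Rotating the principal vectors of $X$ toward those of $Y$ by angles $v_i$ changes $f$ by $\sum_i(a_i\sin^2v_i+2b_i\sin v_i\cos v_i)$, for some numbers $a_i,b_i$. Hence $P_{f,X}(v)=\sum_i(a_iv_i^2+2b_iv_i)$. Taking $v_i=\pm\sin\theta_i$ with $b_iv_i\le0$ gives $P_{f,X}(v)\le f(Y)-f(X)$ and $\|v\|^2\le k$. An $s$-critical point is therefore suboptimal by at most

$$\min\{1,\ \sqrt k\rho s^2+k\rho s/2\}\le 3k\rho s/2 .$$

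So the class is $(\sqrt{3k/2},0)$-benign.

**Definition 2** *A $Q$-query local algorithm is a randomized learner that accesses the losses through at most $Q$ queries in total. A query made before playing $x_t$ specifies any $s<t$ and any $x\in\mathcal M$, and returns the value and all existing derivatives of $f_s$ at $x$. Memory and computation are unrestricted.*

A *window* is a set $I$ of consecutive rounds, and $f_I=|I|^{-1}\sum_{t\in I}f_t$. We assume $T\ge3$. The letters $c$ and $C$ denote positive absolute constants.

## 3. Benign Losses with Full Information Feedback

We first present R-CTR and its regret bound, and then the matching lower bound.

### 3.1 Riemannian Cascaded Trust-Region Algorithm

**Assumption 3** *Each $f_t:\mathcal M\to[0,1]$ is $C^3$, with $\|\nabla^3f_t\|\le\rho$.*

**Assumption 4** *For every window $I$, the average $f_I$ is $(D,\sigma)$-benign. Moreover, $B:=\rho D^3\ge1$.*

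The condition $B\ge1$ can always be met by enlarging $D$. The condition on windows holds for every sequence drawn from a convex class of benign functions. The learner does not need to know the class.

The building block is a learner for nonconvex quadratics on a Euclidean ball. For $P(v)=\langle g,v\rangle+\frac12\langle v,Hv\rangle$, write $\|P\|_r=r\|g\|+r^2\|H\|$.

**Lemma 5** *Given $m,r,G$, there is a randomized online learner that chooses points $v_i$ in the ball of radius $r$ in $\mathbb R^n$ such that, for every fixed sequence with $\|P_i\|_r\le G$,*

$$\mathbb E\sum_{i=1}^mP_i(v_i)\le\min_{\|v\|\le r}\sum_{i=1}^mP_i(v)+G\sqrt{2m\log(n+2)} .$$

Set

$$m=\big\lceil(\log T)^3\log(n+2)\big\rceil,\qquad J=\Big\lfloor\frac{\log T}{2\log m}\Big\rfloor,\qquad r_j=D\sqrt{\frac3{j+3}},$$

and $T'=m^J\lfloor T/m^J\rfloor$. The window $[1,T']$ is the only *block* of level $0$. Each block of level $j<J$ is divided into $m$ consecutive blocks of equal length, its *children*, which have level $j+1$. Every block $I$ receives an *anchor* $x_I\in\mathcal M$ when it begins.

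> **Algorithm 1: Riemannian Cascaded Trust-Region Algorithm (R-CTR)**
>
> **Input:** $\mathcal M$, $T$, $\rho$, $D$, and an arbitrary anchor $x_\circ$ for level $0$.
>
> 1. When a block $I$ of level $j<J$ begins, start a new copy $\mathcal L_I$ of the learner of Lemma 5 in $T_{x_I}\mathcal M$, with $r=r_j$ and $G=7B$.
> 2. When a child $I'$ of $I$ begins, draw the next point $v$ from $\mathcal L_I$ and set $x_{I'}=\exp_{x_I}(v)$.
> 3. When $I'$ ends, give $\mathcal L_I$ the quadratic $P_{f_{I'},x_I}$.
> 4. In round $t\le T'$, play the anchor of the level-$J$ block containing $t$. In later rounds, play $x_\circ$.

R-CTR evaluates the gradient and Hessian of each loss at $J\le\log T$ points and never revisits an earlier loss.

### 3.2 Regret Upper Bounds

**Theorem 6** *Under Assumptions 3 and 4, R-CTR satisfies*

$$\mathbb E[\mathsf{Reg}(T)]\le\sigma T+25\,\rho D^3\,T\sqrt{\frac{\log m}{\log T}} .$$

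The proof is in Appendix B. The difficulty is that the learner cannot take a descent step on $f_I$ during $I$, because $f_I$ is known only afterward. However, as long as the anchor stays fixed, choosing the step is an online quadratic problem in a single tangent space. Lemma 5 then does nearly as well as the best step in hindsight. Each level of the cascade therefore acts like one offline trust-region step, and there is room for about $\log T/\log m$ levels.

On a compact manifold, no quantitative hypothesis is needed for sublinear regret.

**Corollary 7** *Let $\mathcal M$ be compact, and let $\mathcal F$ be a class of functions satisfying Assumption 3. Suppose that, for every function in the $C^2$-closed convex hull of $\mathcal F$, all second-order critical points are global minimizers. Then R-CTR, with a suitable $D=D(T)$, has expected regret $o(T)$ uniformly over sequences from $\mathcal F$.*

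For instance, consider the losses $\phi(x_0^2,\dots,x_n^2)$ on the sphere, where $\phi$ is convex with bounded $C^3$ norm. Their second-order critical points are global minimizers (Levin et al., 2025). After normalization, the corollary applies to this infinite-dimensional class, even if all losses are composed with a diffeomorphism that the learner does not know.

### 3.3 Regret Lower Bound

One might expect a better algorithm to achieve a polynomial rate. The next theorem shows that none does.

**Theorem 8** *Let $\rho\ge1$, and consider any $Q$-query local algorithm on the unit sphere $\mathbb S^n$.*

*(i) If $n\ge C(\log T)^2\log(T+Q)$, there is a sequence satisfying Assumptions 3 and 4, with $D=1$ and $\sigma=0$, for which*

$$\mathbb E[\mathsf{Reg}(T)]\ge c\,T\min\Big\{1,\frac{\rho}{\sqrt{\log T}}\Big\}.$$

*(ii) If $n\ge C(\log T)^6\log(T+Q)$, there is a sequence satisfying Assumption 3, all of whose convex combinations are $(1,0)$-benign, for which*

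$$\mathbb E[\mathsf{Reg}(T)]\ge c\,T\min\Big\{1,\frac{\rho}{(\log T)^{7/2}}\Big\}.$$

The proof is in Appendix C. Rescaling the sphere gives the same statements for any $D$, with $\rho D^3$ in place of $\rho$. The hard losses are even, so the theorem also holds on the Grassmannian of lines.

The hard losses satisfy much more than Definition 1. They have a common zero, and each of the averages $F$ in question obeys $\lambda_{\min}(\nabla^2F(x))\le-F(x)$ wherever $F(x)>0$. The lower bound therefore does not depend on the particular form of our definition.

Theorems 6 and 8(i) match up to the factor $\sqrt{\log m}$, which is of order $\sqrt{\log\log(nT)}$. In polynomial dimension and with polynomially many queries, the horizon needed for average regret $\varepsilon$ is thus

$$\exp\big(\tilde\Theta(B^2/\varepsilon^2)\big).$$

By comparison, $64B^2/\varepsilon^2$ trust-region steps minimize any one window average to accuracy $\varepsilon$; see (3) below.

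## 4. Benign Losses with One-Point Bandit Feedback

Suppose now that the learner observes only $f_t(x_t)$. R-CTR needs only the models of long averages, and these can be estimated from a small fraction of the rounds.

Set $\delta=1/(2n\sqrt m)$ and $N=\lceil6\delta^{-6}\log T\rceil$. For an anchor $x$ of level $j$, choose an orthonormal basis $e_1,\dots,e_n$ of $T_x\mathcal M$. The *stencil* of $x$ consists of the points $\exp_x(r_jz)$ with

$$z\in\{0\}\cup\{\pm\delta e_i\}\cup\{\delta(e_i+e_k):i<k\}.$$

> **Algorithm 2: Bandit R-CTR**
>
> Run Algorithm 1 with the following changes.
>
> 1. In each level-$J$ block, reserve $N$ rounds for each stencil point of each of its $J$ ancestors, and play that point in those rounds. The reserved sets are disjoint and uniformly random. If the blocks are too short for this, play $x_\circ$ throughout.
> 2. Estimate the values of $f_{I'}$ on the stencil of $x_I$ by averaging the observations made during $I'$.
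> 3. Give $\mathcal L_I$ the finite-difference estimate $\hat P$ of $P_{f_{I'},x_I}$. If $\|\hat P\|_{r_j}>7B$, give it zero instead.

**Theorem 9** *Under Assumptions 3 and 4, Algorithm 2 satisfies*

$$\mathbb E[\mathsf{Reg}(T)]\le\sigma T+C\rho D^3\,T\sqrt{\frac{\log m}{\log T}}+Cn^8m^3\sqrt T\log^2T .$$

The proof is in Appendix D. In polylogarithmic dimension the last term is negligible. One value per round is then as good, up to the factor $\sqrt{\log m}$, as polynomially many queries to all derivatives of all past losses.

## 5. Invariant Classes on Homogeneous Manifolds

The PCA class has a property that we have not yet used: it is invariant under a transitive group of isometries. This forces a benign class to be small.

**Theorem 10** *Let a compact group $\mathcal G$ act transitively and isometrically on $\mathcal M$. Let $\mathcal F$ be a convex, $\mathcal G$-invariant class of $(D,0)$-benign functions satisfying Assumption 3, with $B\ge1$.*

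*(i) Modulo constants, $\mathcal F$ spans a space of dimension at most $n(n+3)/2$.*

*(ii) There is a local algorithm, depending on $\mathcal F$, that makes $\mathrm{poly}(n,B,T)$ queries and has expected regret at most $4n\sqrt T$ on every sequence from $\mathcal F$.*

The proof is in Appendix E. Part (i) combines group averaging with the argument behind Kuiper's codimension bound for tight immersions (Kuiper, 1970). It is sharp, since quadratic forms on $\mathbb S^n$ attain the bound. Part (ii) uses the method of Kalai and Vempala (2005), with a perturbation drawn from the class itself.

## 6. Conclusion

Benign nonconvexity suffices for sublinear regret on every complete Riemannian manifold, including compact manifolds, where g-convexity is vacuous. Unlike g-convexity, it does not give a polynomial rate: $T$ adversarial rounds guarantee about the accuracy of $\log T$ offline steps. Invariance under a transitive group restores the rate $\sqrt T$.

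Two gaps remain. Under Assumption 4, our bounds differ by a factor of order $\sqrt{\log\log(nT)}$. When all convex combinations are benign, we locate the optimal power of $\log T$ only between $1/2$ and $7/2$. We have also not treated adversaries that react to the learner's past plays.

## Appendix A. Technical Lemmas

We use two standard results.

**Lemma 11 (Moré and Sorensen, 1983)** *If $v$ minimizes $\langle g,v\rangle+\frac12\langle v,Hv\rangle$ over $\|v\|\le r$, then there is $\lambda\ge0$ such that $(H+\lambda)v=-g$, $H+\lambda\succeq0$ and $\lambda(r-\|v\|)=0$.*

**Lemma 12 (Entropic mirror descent)** *Let $\mathcal X$ be a closed convex set of positive semidefinite $d\times d$ matrices of trace one that contains a positive definite matrix. There is a deterministic online learner on $\mathcal X$ whose regret on $m$ linear losses $\langle A_i,\cdot\rangle$ with $\|A_i\|\le G$ is at most $G\sqrt{2m\log d}$.*

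This is the mirror descent bound (Bubeck, 2015, Section 4.2) for the negative von Neumann entropy. That function has range at most $\log d$, and it is $1$-strongly convex in trace norm by the quantum Pinsker inequality.

The next two lemmas analyze a trust-region step and its repetition.

**Lemma 13** *Let $f$ be $(D,\sigma)$-benign with $\|\nabla^3f\|\le\rho$. For every $x$ and every $r=\theta D$ with $0<\theta\le1$,*

$$\min_{\|v\|\le r}P_{f,x}(v)\le-\frac{\theta^2}3\big(f(x)-\inf f-\sigma\big)+\frac7{18}B\theta^3 .$$

**Proof** Let $v$ and $\lambda$ be as in Lemma 11, with $g=\nabla f(x)$ and $H=\nabla^2f(x)$. Put $\Gamma=-P_{f,x}(v)$. Then

$$\Gamma=\tfrac12\langle v,(H+\lambda)v\rangle+\tfrac12\lambda\|v\|^2\ge\tfrac12\lambda r^2 .$$

Let $y=\exp_x(v)$. By (2), $\|\nabla f(y)\|\le\lambda r+\rho r^2/2$ and $\nabla^2f(y)\succeq-(\lambda+\rho r)\mathrm{Id}$. Hence $y$ is $(r+\lambda/\rho)$-critical. Definition 1 and (2) give

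$$f(x)-\inf f\le\sigma+D^2(\rho r+\lambda)+\Gamma+\frac{\rho r^3}6\le\sigma+\frac76B\theta+\frac{3\Gamma}{\theta^2}.$$

Rearranging proves the claim. ■

**Lemma 14** *Let $\theta_j^2=3/(j+3)$, $B\ge1$ and $\xi\ge0$. Suppose that $\Delta_0\le1$ and*

$$\Delta_{j+1}\le(1-\theta_j^2/3)\Delta_j+\tfrac59B\theta_j^3+\xi .$$

*Then $\Delta_k\le8B/\sqrt{k+2}+k\xi$.*

**Proof** Multiplying by $j+3$ gives

$$(j+3)\Delta_{j+1}\le(j+2)\Delta_j+3B(j+3)^{-1/2}+(j+3)\xi .$$

Summing over $j<k$ yields $(k+2)\Delta_k\le2+6B\sqrt{k+2}+k(k+2)\xi$. ■

In particular, let $f$ take values in $[0,1]$, and let $y_{j+1}=\exp_{y_j}(v_j)$, where $v_j$ minimizes $P_{f,y_j}$ over the ball of radius $r_j$. Then (2) and Lemmas 13 and 14 give the offline bound

$$f(y_k)-\inf f\le\sigma+8B/\sqrt{k+2}. \tag{3}$$

## Appendix B. Proofs of Lemma 5, Theorem 6 and Corollary 7

### B.1 Proof of Lemma 5

Index matrices by $0,\dots,n+1$ and set

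$$\mathcal X=\{X\succeq0:\operatorname{tr}X=1,\ X_{00}=\tfrac12\},\qquad
A_i=\begin{pmatrix}0&rg_i^\top&0\\ rg_i&r^2H_i&0\\0&0&0\end{pmatrix}.$$

Then $\|A_i\|\le\|P_i\|_r$. The rank-one points of $\mathcal X$ are the matrices $X=\frac12ww^\top$ with $w=(1,v/r,\zeta)$ and $\|v/r\|^2+\zeta^2=1$. For these, $\langle A_i,X\rangle=P_i(v)$.

Every extreme point of $\mathcal X$ has rank one. Indeed, if the range of $X$ contains a plane, the symmetric matrices supported on that plane form a three-dimensional space. A nonzero one preserves both linear constraints, so $X$ is not extreme. Thus every point of $\mathcal X$ is a mixture of rank-one points; Sturm and Zhang (2003) give a constructive version.

Run the learner of Lemma 12, and sample $v_i$ from such a mixture for its iterate $X_i$. Then $\mathbb EP_i(v_i)=\langle A_i,X_i\rangle$, and the bound follows. ■

### B.2 Proof of Theorem 6

Let $f$ be a window average and let $r\le D$. By (2), $|P_{f,x}|\le1+B/6\le7B/6$ on the ball of radius $r$. Separating the odd and even parts gives

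$$\|P_{f,x}\|_r\le7B/2 . \tag{4}$$

Fix a block $I$ of level $j<J$, with children $I_1,\dots,I_m$, and condition on $x_I$. The quadratics $P_{f_{I_i},x_I}$ are then fixed, and their average is $P_{f_I,x_I}$. Put $\theta_j=r_j/D$. Lemma 5 and (2) give

$$\mathbb E\Big[\frac1m\sum_{i=1}^mf_{I_i}(x_{I_i})\,\Big|\,x_I\Big]\le f_I(x_I)+\min_{\|v\|\le r_j}P_{f_I,x_I}(v)+\frac{B\theta_j^3}6+\xi, \tag{5}$$

where $\xi=7B\sqrt{2\log(n+2)/m}\le10B(\log T)^{-3/2}$.

Define

$$\Delta_j=\mathbb E\Big[m^{-j}\sum_{I\text{ of level }j}f_I(x_I)\Big]-\inf f_{[1,T']}-\sigma .$$

The average of $\inf f_I$ over the blocks of one level is at most $\inf f_{[1,T']}$. Applying Lemma 13 in (5) and averaging over $I$ therefore gives

$$\Delta_{j+1}\le(1-\theta_j^2/3)\Delta_j+\tfrac59B\theta_j^3+\xi .$$

Since $J\le\log T$ and $J+2\ge\log T/(2\log m)$, Lemma 14 yields

$$\Delta_J\le8\sqrt2\,B\sqrt{\frac{\log m}{\log T}}+\frac{10B}{\sqrt{\log T}} .$$

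Finally, $\mathbb E[\mathsf{Reg}(T)]\le T'(\Delta_J+\sigma)+(T-T')$, and $T-T'<m^J\le\sqrt T$. The stated constant follows from $m\ge2$ and $B\ge1$. ■

### B.3 Proof of Corollary 7

Functions in the convex hull of $\mathcal F$ have uniformly bounded derivatives up to order three, by Assumption 3 and the argument for (4). The hull is therefore precompact in $C^2$.

Fix $\sigma>0$. There is $s_0>0$ such that every $s_0$-critical point of every function in the hull is $\sigma$-optimal. Otherwise, a subsequential limit would produce a second-order critical point that is not a global minimizer.

Choose $D$ with $\rho D^2s_0\ge1$ and $\rho D^3\ge1$. Since the losses lie in $[0,1]$, the hull is $(D,\sigma)$-benign. By Theorem 6, the expected regret is at most $2\sigma T$ for all large $T$. Now let $\sigma$ tend to zero sufficiently slowly with $T$. ■

## Appendix C. Proof of Theorem 8

We construct the losses, verify their smoothness and their landscape, and then show that a local algorithm cannot anticipate them.

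### C.1 The Hard Instance

Let $L=\lceil\log_2T\rceil$. Take a complete binary tree of depth $L$, and label its leaves $1,\dots,2^L$ from left to right. Below each leaf, attach a chain of $7L-1$ further nodes.

Each node $u$ has a window $I_u=[a_u,b_u]$. For a node of the binary tree, it consists of the labels of the leaves in its subtree. A chain node has the same window as its leaf. The nodes whose windows contain $t$ form a path of $8L$ nodes starting at the root.

Write $\pi(v)$ for the parent of $v$. We call $v$ a *right node* if it is a right child in the binary tree. Every other nonroot node satisfies $a_v=a_{\pi(v)}$.

Let $\beta=1/5$ for part (i) and $\beta=1/(2L+1)$ for part (ii). Set $K=\lceil(C_2/\beta)^2\rceil$, where the absolute constant $C_2$ is fixed in Lemma 17. Give each node a *key* $E_u\in\mathbb R^{3\times(n+1)}$. All entries of all keys are independent and uniform in $\{\pm(n+1)^{-1/2}\}$. Define

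$$q_u(x)=KL\,\|E_ux\|^2 .$$

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $[0,2]$ and $1$ on $[3,\infty)$. Let $\psi(q)=q/(1+q)$, and put

$$\psi_{t,v}=\begin{cases}1,&\text{if $v$ is a right node and }t<a_v,\\ 0,&\text{if }t>b_v,\\ \psi,&\text{otherwise.}\end{cases}$$

For $1\le t\le2^L$, define

$$S_t(x)=\sum_v\chi\big(q_{\pi(v)}(x)\big)\,\psi_{t,v}\big(q_v(x)\big),\qquad f_t(x)=\Big(1-\frac{S_t(x)}{6L}\Big)_+^4, \tag{6}$$

where the factor $\chi$ is read as $1$ for the root. The game uses $f_1,\dots,f_T$, which we rescale at the end. Each $f_t$ is $C^3$ with values in $[0,1]$. Since $1\ge\psi\ge0$,

$$S_1\ge S_2\ge\cdots,\qquad f_1\le f_2\le\cdots . \tag{7}$$

Informally, a point has small loss when it is aligned with many unexpired keys. A key is visible only from points aligned with its parent's key, and the key of a right node is invisible until its window begins.

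Let $\mathcal E$ be the event that any two distinct rows among all the keys have inner product at most $1/(36KL)$ in absolute value. There are at most $16LT$ nodes. By Hoeffding's inequality and a union bound, $\mathbb P(\mathcal E)\ge3/4$ whenever

$$n\ge C(KL)^2\log(T+Q). \tag{8}$$

This is the dimension hypothesis in each part of the theorem. In Sections C.2 and C.3 we assume $\mathcal E$.

### C.2 Smoothness

For a set $\mathcal A$ of at most $6KL$ nodes, let $E_{\mathcal A}$ be the matrix obtained by stacking their keys. Gershgorin's theorem gives

$$\tfrac12\mathrm{Id}\preceq E_{\mathcal A}E_{\mathcal A}^\top\preceq\tfrac32\mathrm{Id}. \tag{9}$$

Fix $x\in\mathbb S^n$. Fewer than $2KL$ nodes have $q_u(x)\ge1$, since otherwise (9) would give $2KL\le\frac32KL$. Let $\mathcal A=\mathcal A(x)$ consist of these nodes, their children and the root. Then $|\mathcal A|\le6KL$. Near $x$, every nonzero term of every $S_t$ involves only nodes of $\mathcal A$.

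Below, $d^k$ denotes the $k$th derivative in $\mathbb R^{n+1}$.

**Lemma 15** *There is an absolute constant $C_1$ such that $\|dS_t(x)\|\le C_1\sqrt K\,L$ whenever $x\in\mathbb S^n$ and $S_t(x)\le6L$. Moreover, $\|\nabla^3f_t\|\le CK^{3/2}\sqrt L$ on $\mathbb S^n$.*

**Proof** Put $y_u=\sqrt{KL}\,E_ux$. Each term $c_v$ of $S_t$ is one of finitely many fixed nonnegative functions of $(y_{\pi(v)},y_v)$, with bounded derivatives up to order three. Nonnegativity and the bound on second derivatives imply $\|dc_v\|^2\le Cc_v$ in these variables.

For a unit vector $h$, put $\eta_u=\sqrt{KL}\,E_uh$. By (9), $\sum_{u\in\mathcal A}\|\eta_u\|^2\le\frac32KL$. Each node occurs in at most three terms. Hence, using Cauchy–Schwarz in the first line,

$$\begin{aligned}
|dS_t[h]|&\le C\sqrt{S_t\cdot KL},\\
|d^2S_t[h,h]|&\le C\textstyle\sum_{u\in\mathcal A}\|\eta_u\|^2\le CKL,\\
|d^3S_t[h,h,h]|&\le C\textstyle\sum_{u\in\mathcal A}\|\eta_u\|^3\le C(KL)^{3/2}.
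\end{aligned}$$

The first line proves the first claim. Where $S_t\le6L$, the first three derivatives of $S_t/(6L)$ are bounded by $C\sqrt K$, $CK$ and $CK^{3/2}\sqrt L$, respectively. Where $S_t>6L$, the loss vanishes locally. By the chain rule, the first three derivatives of $f_t$ are at most $CK^{3/2}\sqrt L$. On the unit sphere, $\|\nabla^3f_t\|$ is at most an absolute constant times the sum of their norms. ■

### C.3 The Averages Are Benign

Let $F=\sum_t\mu_tf_t$. The probability vector $\mu$ is uniform on a window in part (i) and arbitrary in part (ii). Fix $x$ with $F(x)>0$, and give round $t$ the weight

$$w_t=4\mu_t\Big(1-\frac{S_t(x)}{6L}\Big)_+^3,\qquad W=\sum_tw_t\ge4F(x).$$

Call a node *open* if $q_u(x)\ge3$, and *closed* otherwise. We say that $v$ *serves* round $t$ if all of the following hold:

- $v$ is closed;
- $v$ is the root or has an open parent;
- $\psi_{t,v}=\psi$.

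Such a node belongs to $\mathcal A(x)$. Regard $S_t$ as a function of the variables $q_u$, with partial derivatives $\partial_uS_t$. All of these are nonnegative, and

$$\partial_vS_t\ge\psi'(3)=1/16\qquad\text{if $v$ serves $t$}. \tag{10}$$

**Lemma 16** *Some node serves rounds of total weight at least $\beta W$.*

**Proof** We describe a procedure that takes a round $b$ and selects at most two nodes.

If $f_b(x)=0$, then by (7) all rounds $t\le b$ have weight zero, and the procedure stops. Otherwise, the path of $b$ contains a closed node, because $8L$ open nodes would give $S_b(x)\ge8L\,\psi(3)=6L$. Select the first closed node $v$ on this path. If $v$ is not a right node, it serves every $t\le b$, and the procedure stops.

Suppose that $v$ is a right node, with left sibling $u$. Then $v$ serves all of $I_v$, and all proper ancestors of $u$ are open. If $f_{a_u}(x)=0$, all rounds $t\le a_u$ have weight zero. Otherwise, also select the first closed node on the path of $a_u$. This node is $u$ or lies on the leftmost path below $u$. It is therefore not a right node, and it serves every $t\le a_u$. In either case, all unserved weight in $[1,b]$ lies in $I_u$.

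Now repeat the procedure with the round $b_u$. If it does not stop, it produces a new sibling pair $u',v'$ strictly below $u$, with $b_{v'}=b_u$.

For arbitrary $\mu$, start at $b=2^L$. The sibling pairs have strictly increasing depths, so at most $L$ pairs occur. Thus at most $2L+1$ nodes together serve all the weight.

For $\mu$ uniform on a window, start at its last round $b$ and run the procedure at most twice. At most four nodes serve everything except possibly $I_{u'}$. By (7), $w_t$ is nondecreasing on $[1,b]$. The windows $I_{u'}$ and $I_{v'}$ lie in $[1,b]$ and have equal length. So the weight of $I_{u'}$ is at most that of $I_{v'}$, which $v'$ serves. One of the four nodes therefore serves weight at least $W/5$. ■

**Lemma 17** *If $C_2\ge\max\{64C_1,7\}$, there is a unit vector $h\perp x$ with $\nabla^2F(x)(h,h)\le-F(x)$.*

**Proof** Let $v$ be the node from Lemma 16, and let $\mathcal A=\mathcal A(x)$. For $z\in\mathbb R^3$, let $h(z)$ be the minimum-norm solution of

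$$E_vh=z,\qquad E_uh=0\quad(u\in\mathcal A\setminus\{v\}).$$

By (9), it exists, depends linearly on $z$, and satisfies $\|h(z)\|^2\le2\|z\|^2$.

The two linear conditions $z\perp E_vx$ and $h(z)\perp x$ have a nonzero solution in $\mathbb R^3$. Scale it so that $h=h(z)$ is a unit vector. Then $\|z\|^2\ge1/2$.

Along the geodesic $\gamma(\tau)=x\cos\tau+h\sin\tau$, every $u\in\mathcal A$ satisfies

$$q_u(\gamma(\tau))=q_u(x)\cos^2\tau+\mathbf 1_{\{u=v\}}KL\|z\|^2\sin^2\tau .$$

All first derivatives vanish at $\tau=0$. The chain rule therefore gives

$$\nabla^2F(x)(h,h)=-\frac1{3L}\sum_tw_t\Big(KL\|z\|^2\,\partial_vS_t-\sum_uq_u\,\partial_uS_t\Big).$$

If $w_t>0$, then $S_t(x)<6L$, so Lemma 15 gives $\sum_uq_u\partial_uS_t=\frac12dS_t[x]\le C_1\sqrt KL$. By (10) and Lemma 16, $\sum_tw_t\partial_vS_t\ge\beta W/16$. Consequently,

$$\nabla^2F(x)(h,h)\le-\frac W3\Big(\frac{K\beta}{32}-C_1\sqrt K\Big)\le-\frac{K\beta W}{192}\le-F(x).$$

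The last two steps use $\beta\sqrt K\ge64C_1$, $K\beta\ge49$ and $W\ge4F(x)$. ■

Apply Lemma 17 to $F=f_{[1,T]}$. At a minimizer the Hessian is positive semidefinite, so $F$ must vanish there:

$$\min_x\sum_{t=1}^Tf_t(x)=0 . \tag{11}$$

### C.4 Proof of the Regret Bound

Call a node $u$ *fresh in round $t$* if $a_u\ge t$. Call a point $x$ *uninformed in round $t$* if $q_u(x)<2$ for every such node. We need two observations.

*An uninformed point has large loss.* At such a point, a nonroot term $v$ of $S_t$ vanishes unless $a_{\pi(v)}<t\le b_v$. In that case the window of $\pi(v)$ contains $t$ and has length at least two. There are at most $L$ such parents, each with two children. Every term is at most $1$. Therefore

$$S_t(x)\le2L+1\le3L,\qquad f_t(x)\ge1/16 . \tag{12}$$

*A query at an uninformed point reveals no fresh key.* For $s<t$, define $f_s^{(t)}$ by deleting from $S_s$ all terms whose parent is fresh in round $t$. Then $f_s^{(t)}=f_s$ near every point that is uninformed in round $t$. If a remaining term belongs to a fresh node $v$, then $a_{\pi(v)}<t\le a_v$. So $v$ is a right node with $s<a_v$, and $\psi_{s,v}=1$. Hence $f_s^{(t)}$ does not depend on any key that is fresh in round $t$.

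Now consider a simulated run in which each query to $f_s$ made in round $t$ is answered using $f_s^{(t)}$. In this run, every point queried or played in round $t$ is independent of the keys that are fresh in round $t$. For one such point and one such key, Hoeffding's inequality gives

$$\mathbb P\big(q_u(x)\ge2\big)\le6\exp\Big(-\frac{n+1}{3KL}\Big).$$

There are at most $Q+T$ points and $16LT$ nodes. By (8), with probability at least $3/4$ all these points are uninformed in their respective rounds. On that event, induction over the queries shows that the simulated run coincides with the real run.

Thus, with probability at least $1/2$, the event $\mathcal E$ holds and the real run satisfies (12) in every round. By averaging, there is a fixed choice of keys in $\mathcal E$ for which (12) holds in every round with probability at least $1/2$. The losses are nonnegative, so (11) gives

$$\mathbb E[\mathsf{Reg}(T)]\ge T/32 .$$

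Finally, multiply all losses by $\min\{1,\rho/(CK^{3/2}\sqrt L)\}$. The argument above is unchanged apart from this factor, and Assumption 3 holds by Lemma 15. The inequality of Lemma 17 is invariant under scaling. It shows that every $s$-critical point of $F$ satisfies $F(x)\le\rho s$, so $F$ is $(1,0)$-benign. Since $K=\mathcal O(1)$ in part (i) and $K=\mathcal O(L^2)$ in part (ii), both bounds follow. ■

## Appendix D. Proof of Theorem 9

There are at most $\sqrt T$ blocks of level $J$. Each has length at least $\sqrt T/2$ and reserves at most $J(n+1)^2N$ rounds. The total number of reserved rounds is thus at most $Cn^8m^3\sqrt T\log^2T$. If the reservations do not fit, the claimed bound exceeds $T$. So assume that they fit.

The anchor $x_I$ is independent of the reservations within $I$. By Hoeffding's inequality for sampling without replacement, the estimate of one stencil value on one level-$J$ block has error at most $\delta^3/2$, except with probability $2T^{-3}$. There are at most $T$ estimates. Conditionally on $x_I$, all estimates on its stencil are therefore accurate with probability at least $1-2T^{-2}$.

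Let $I$ have level $j$, and let $I'$ be one of its children. Write $\hat\varphi(z)$ for the estimate of $f_{I'}(\exp_{x_I}(r_jz))$. The finite-difference estimates are

$$\begin{aligned}
r_j\hat g_i&=\frac{\hat\varphi(\delta e_i)-\hat\varphi(-\delta e_i)}{2\delta},\\
r_j^2\hat H_{ii}&=\frac{\hat\varphi(\delta e_i)+\hat\varphi(-\delta e_i)-2\hat\varphi(0)}{\delta^2},\\
r_j^2\hat H_{ik}&=\frac{\hat\varphi(\delta e_i+\delta e_k)-\hat\varphi(\delta e_i)-\hat\varphi(\delta e_k)+\hat\varphi(0)}{\delta^2}\qquad(i\ne k).
\end{aligned}$$

By (2), the Taylor remainder at a stencil point is at most $B\delta^3/2$. When the estimates are accurate, each gradient entry above has error at most $B\delta^2$, and each Hessian entry has error at most $4B\delta$. Hence

$$\|\hat P-P_{f_{I'},x_I}\|_{r_j}\le5nB\delta\le3B/\sqrt m .$$

By (4), no estimate is then replaced by zero.

Given $x_I$ and the reservations, the inputs of $\mathcal L_I$ are fixed, so Lemma 5 applies to them. The true models are bounded by $7B/6$ on the ball. Thus (5) holds with $\xi$ increased by $6B/\sqrt m+5BT^{-2}$, and the new value is still $\mathcal O(B(\log T)^{-3/2})$. The rest of Section B.2 bounds the regret of the level-$J$ anchors. Each reserved round adds at most $1$. ■

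## Appendix E. Proof of Theorem 10

**Part (i).** Definition 1 is preserved under $C^2$ limits, because an $s$-critical point of the limit is eventually $s'$-critical for every $s'>s$. So the $C^2$ closure $\bar{\mathcal F}$ is $(D,0)$-benign.

For a continuous function $\phi$ on $\mathcal G$ and $f\in\mathcal F$, put

$$\phi*f=\int_{\mathcal G}\phi(g)\,f\circ g\,dg,$$

where $dg$ is the Haar measure. Let $V$ be the span of these functions and the constants. By transitivity, $1*f$ is constant. Adding a large constant to each $\phi$ therefore shows that every element of $V$ is a constant plus a nonnegative multiple of an element of $\bar{\mathcal F}$. In particular, its second-order critical points are global minimizers.

Fix $x\in\mathcal M$, and suppose that $F\in V$ has $\nabla F(x)=0$ and $\nabla^2F(x)=0$. Then $x$ minimizes both $F$ and $-F$, so $F$ is constant. The map $F\mapsto(\nabla F(x),\nabla^2F(x))$ is thus injective on $V/\mathbb R$, and

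$$\dim(V/\mathbb R)\le n+n(n+1)/2 .$$

Finally, $\phi*f\to f$ uniformly along an approximate identity. Since $V$ is finite-dimensional, it is closed, and so $\mathcal F\subset V$.

**Part (ii).** Let $\mathcal C$ be the image of $\mathcal F$ in $V/\mathbb R$. It is bounded and convex, of dimension $d\le2n^2$. It contains $0$, which is the barycenter of any orbit.

Draw $U$ uniformly from $\mathcal C$, and represent it by an element of $\mathcal F$. Set

$$\Lambda=n\sqrt{2T},\qquad F_t=\Lambda U+\sum_{s<t}f_s .$$

Let $x_t$ be the result of $k$ trust-region steps on $F_t$ from a fixed point, with a fixed measurable rule for ties. This point depends only on $F_t$ modulo constants. Since $F_t/(\Lambda+t-1)\in\mathcal F$, inequality (3) with $k=\lceil64B^2(\Lambda+T)^2(T+1)^2\rceil$ gives

$$F_t(x_t)\le\min F_t+\frac1{T+1},\qquad t\le T+1 .$$

The number of queries is polynomial in $n$, $B$ and $T$.

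Summing the inequalities $F_{t+1}(x_{t+1})\ge F_t(x_t)+f_t(x_{t+1})-1/(T+1)$ gives

$$\sum_{t=1}^Tf_t(x_{t+1})\le\min_x\sum_{t=1}^Tf_t(x)+\Lambda+1 .$$

Both $\Lambda\mathcal C$ and $f_t+\Lambda\mathcal C$ contain $f_t+(\Lambda-1)\mathcal C$. Hence the laws of $x_t$ and $x_{t+1}$ have total variation distance at most $1-(1-1/\Lambda)^d\le d/\Lambda$. Therefore

$$\mathbb E[\mathsf{Reg}(T)]\le\Lambda+1+dT/\Lambda\le4n\sqrt T .$$

■
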